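\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dee}{\,{\rm d}}
\newcommand{\nn}{{\rm n}}
\newcommand{\id}{{\rm id}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\loss}{\mathcal{E}_h}
\DeclareMathOperator{\LipO}{Lip_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[The descent lost by finite elements]{Shape Optimisation with $W^{1,\infty}$: How much descent do finite elements lose?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimisation, $W^{1,\infty}$ descent, finite elements, sharp rates, optimal transport}

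\begin{document}

\begin{abstract}
The Lipschitz approach to Shape Optimisation computes a direction by minimising the shape derivative over finite element functions with Lipschitz constant at most one. For planar star-shaped domains this is known to lose $O(h)$ of the available descent, because interpolation on a circle is non-expansive. We determine the loss in settings where that argument fails, for shape derivatives which are measures. For vector fields of degree $k$ the loss is $O(h^{2k/(2k+1)})$, and on uniformly refined meshes this rate is attained by the volume of a ball. The sharp order of linear elements is therefore $2/3$. For star-shaped domains in three or more dimensions, and for planar polygons resolved by a uniformly refined mesh, the sharp rate of linear elements is $h|\log h|$.
\end{abstract}

\maketitle

\section{Introduction}
A descent method for optimising a shape must choose a direction in which to move the domain. The method of \cite{DHH22} minimises the shape derivative over functions with Lipschitz constant at most one. A vector field of this kind deforms the domain by a bi-Lipschitz map for every step shorter than one. In a computation, the minimum is taken only over finite element functions. It is natural to ask how much descent is lost in this way. The answer also tells us how far from stationary a shape may be when no discrete direction improves it.

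Herbert \cite{Her23} identifies the steepest descent for star-shaped domains with a dual problem of Optimal Transport. He shows in \cite[Proposition 4.3]{Her23} that, if $d=2$ and the shape derivative is a measure, linear elements of size $h$ lose $O(h)$. The dimension is restricted so that Lagrange interpolation does not increase the Lipschitz constant. On triangles this property is false: interpolating the distance to the right-angled corner of a right triangle gives slope $\sqrt2$, however small the triangle is.

The argument in \cite{Her23} follows Bartels \cite{Bar21}, who works with Crouzeix--Raviart elements. Their interpolation is non-expansive in every dimension, but they are discontinuous and so do not define a deformation. Continuous piecewise linear vector fields on a hold-all domain are used in \cite{DHH23a,DHH23b,HHK26}, and convergence of discrete stationary shapes is shown, without a rate, in \cite{DHH23b}. For continuous elements of degree $k$ one may always mollify at a scale $t$, interpolate, and divide by $1+C(h/t)^k$. This loses $O(h^{k/(k+1)})$, that is $O(h^{1/2})$ for linear elements. We are not aware of a better general bound, or of lower bounds which exclude first order.

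This article finds the sharp rates in three settings. For vector fields the loss is $O(h^{2k/(2k+1)})$, and the volume of a ball loses this much on every uniformly refined mesh. For radial functions in dimension $d\ge3$ the loss is $O(h|\log h|)$ and the logarithm is necessary, so the estimate of \cite{Her23} is false beyond the plane. Finally, linear vector fields improve from $h^{2/3}$ to the sharp rate $h|\log h|$ when the domain is a planar polygon whose sides are edges of the coarsest mesh.

Several ingredients have precedents. The jump in the gradient of a finite element function is normal to a face, and this was used by Chon\'e and Le Meur \cite{CL01} to obstruct the approximation of convex functions. Our lower bounds start from the same fact and are akin to locking in anisotropic problems \cite{BS92}. An exponent $2/3$ caused by blurring across a misaligned grid appears for the total variation in \cite{CC23}. In the star-shaped case we use the soft $c$-transform which underlies the Sinkhorn algorithm, see \cite{PC19}, with a cost designed for our purpose. The covariance formula for its Hessian is standard, see for example \cite{CP23}.

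\subsection*{Outline}
Section \ref{sec:vector} poses the discrete problem and treats vector fields. Star-shaped domains are the subject of Section \ref{sec:star}, and polygons on fitted meshes that of Section \ref{sec:polygon}. In Section \ref{sec:remarks} we comment on what the results leave open.

\section{Shape Optimisation with finite element directions}\label{sec:vector}
Let $d\ge2$, let the hold-all $H\subset\R^d$ be a compact convex polytope containing the domain $\Omega$, and let $\Sigma\subset H$ be closed and non-empty. We write $|\cdot|$ for the Euclidean and spectral norms and $\LipO$ for the functions with Lipschitz constant at most one. The admissible directions are
\[
U:=\{V\in\LipO(H;\R^d): V|_\Sigma=0\}.
\]
By convexity, the Lipschitz bound is equivalent to $|DV|\le1$ a.e. We assume that $\J'(\Omega)[V]=\int V\cdot{\rm d}j$ for a finite vector measure $j$ on $H$, with total variation $\|j\|_{\mathcal M}$.

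Let $\T_h$ be a shape-regular family of conforming triangulations of $H$ with largest diameter $h\le\frac12$. A \emph{face} $F$ always has codimension one. Its unit normal is $\nn_F$ and the jump across it is $[\cdot]_F$. For $k\ge1$, let $\mathcal V_h^k$ be the continuous vector fields which are piecewise polynomial of degree at most $k$, and let $I_h$ be Lagrange interpolation. Positive constants $c,C$ are independent of $h$, of $j$ and of the function being approximated.

\begin{problem}
With $U_h:=U\cap\mathcal V^k_h$, determine the size of the lost descent
\[
\loss:=\min_{V_h\in U_h}\J'(\Omega)[V_h]-\min_{V\in U}\J'(\Omega)[V]\ge0.
\]
\end{problem}

Both minima exist by the Arzel\`a--Ascoli theorem. We extend each $V\in U$ to $\R^d$ by composing it with the nearest point projection onto $H$. To preserve the clamping, we use the truncation $V^s:=V-\Pi_s\circ V$, where $\Pi_s$ is the projection onto the ball $\overline{B_s}$. Since $\id-\Pi_s$ is non-expansive,
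\begin{equation}\label{eq:trunc}
V^s\in\LipO(\R^d;\R^d),\qquad |V^s-V|\le s,\qquad |V^s|\le(\dist(\cdot,\Sigma)-s)_+ .
\end{equation}

\subsection{Approximation of Lipschitz vector fields}
After mollification at scale $t$, interpolation changes the derivative by $O((h/t)^k)$. We show that it raises the Lipschitz constant above one only by the square of this amount.

\begin{theorem}\label{thm:upper}
For each $V\in U$ there is $V_h\in U_h$ with $\|V-V_h\|_{L^\infty(H)}\le Ch^{2k/(2k+1)}$. In particular,
\[
\loss\le Ch^{\frac{2k}{2k+1}}\|j\|_{\mathcal M}.
\]
\end{theorem}
\begin{proof}
Set $t:=h^{2k/(2k+1)}$ and $\epsilon:=h/t\le1$, so that $\epsilon^{2k}=t$. Let $\beta(y):=(1-|y|^2)_+$ and let $\rho$ be the multiple of $\beta^{2k}$ with integral one. Then $\rho\in C^k$ and $|D^k\rho|\le C\beta^k$. Define
\[
W(x):=\int V^{2t}(x-ty)\rho(y)\dee y .
\]
By \eqref{eq:trunc}, $W\in C^{k+1}$ is $1$-Lipschitz, $|W-V|\le3t$, and $W$ vanishes on every simplex which meets $\Sigma$. Hence $I_hW|_\Sigma=0$ and $|I_hW-V|\le Ct$.

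Fix $T\in\T_h$, an interior point $x$ of $T$ and a unit vector $\xi$. Let $x+w_i$ be the nodes of $T$ and $\varphi_i$ the nodal basis. Since $I_h$ reproduces the Taylor polynomial of $W$ of degree $k$ at $x$,
\begin{align*}
DI_hW(x)\xi&=DW(x)\xi+\sum_i\partial_\xi\varphi_i(x)\int_0^1\frac{(1-s)^k}{k!}\,\partial_{w_i}^{k+1}W(x+sw_i)\dee s\\
&=\int DV^{2t}(x-ty)\bigl(\rho(y)\xi+\zeta(y)\bigr)\dee y,
\end{align*}
where
\[
\zeta(y):=t^{-k}\sum_i\partial_\xi\varphi_i(x)\,w_i\int_0^1\frac{(1-s)^k}{k!}\,(\partial^k_{w_i}\rho)\Bigl(y+\frac{sw_i}{t}\Bigr)\dee s .
\]
The field $\zeta$ is supported in $\overline{B_2}$ and has integral zero. Shape-regularity gives $|\partial_\xi\varphi_i||w_i|\le C$, so $|\zeta|\le C\epsilon^k(\beta+\epsilon)^k$. Pointwise we have
\[
|\rho\xi+\zeta|-\rho-\xi\cdot\zeta\le\min\Bigl\{\frac{|\zeta|^2}{2\rho},\,2|\zeta|\Bigr\}\le C\epsilon^{2k},
\]
using the first entry of the minimum where $\beta\ge\epsilon$ and the second elsewhere. The left side vanishes outside $\overline{B_2}$. Integrating, we find
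\[
|DI_hW(x)\xi|\le\int|\rho\xi+\zeta|\le1+C\epsilon^{2k}=1+Ct.
\]
Thus $V_h:=I_hW/(1+Ct)$ lies in $U_h$. As $|V|\le\operatorname{diam}H$, it satisfies $|V_h-V|\le Ct$. The bound on $\loss$ follows by taking $V$ to be a minimiser.
\end{proof}

\subsection{The descent lost for the volume of a ball}
Suppose that $\overline{B_2}\subset H$. For $V\in\LipO(H;\R^d)$ and $0\le r\le2$, let
\[
\phi(r):=\frac1{|\Sph|}\int_{\Sph}V(r\omega)\cdot\omega\dee\omega,\qquad \delta(V):=2-2\phi(1)+\phi(2).
\]
Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$, we have $0\le1-\phi(1)\le\delta(V)$.

\begin{example}\label{ex:ball}
Consider either of the following problems:
\begin{itemize}
\item $\J(\Omega)=-|\Omega|$ at $\Omega=B_1$, with $\Sigma=\partial B_2$;
\item $\J(\Omega)=\int_\Omega|x|^{-d}$ at $\Omega=B_2\setminus\overline{B_1}$, with $\Sigma=\{0\}$, which only fixes an additive constant.
\end{itemize}
In both cases $\J'(\Omega)[V]=|\Sph|(\frac12\delta(V)-1)$ for $V\in U$. The field given by $V(r\omega)=(1-|r-1|)_+\,\omega$ lies in $U$ and has $\delta(V)=0$. Therefore
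\[
\loss=\tfrac12|\Sph|\min_{V_h\in U_h}\delta(V_h).
\]
\end{example}

This optimal field is isometric along the unit sphere and has a fold across it. We first show that nearly optimal fields inherit both features. Let $P_y$ be the orthogonal projection onto $y^\perp$, let $A_s:=\{y:||y|-1|\le s\}$, and write $\Delta_wW(x):=W(x+w)-W(x)$.

\begin{lemma}\label{lem:fold}
Let $V\in\LipO(H;\R^d)$, $W:=V-\id$ and $\delta:=\delta(V)$. For $0<s\le\frac12$, $0<t\le\frac1k$ and open $O\subset\Sph$,
\begin{align}
\int_{A_s}|DW(y)P_y|^2\dee y&\le Cs(\delta+s),\label{eq:tangential}\\
\int_O|\Delta^{k+1}_{t\omega}W((1-t)\omega)|\dee\omega&\ge2t|O|-C\delta.\label{eq:kink}
\end{align}
\end{lemma}
\begin{proof}
Expanding the Frobenius norm and using $|DV|\le1$ gives $|DWP_y|^2\le2(d-1)-2\tr(DVP_y)$. By the tangential divergence theorem, the mean of $\tr(DVP_y)$ over $\partial B_r$ is $(d-1)\phi(r)/r$ for a.e. $r$. Since $r-\phi(r)\le\delta+2|r-1|$, we obtain \eqref{eq:tangential}.

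The function $u_\omega(r):=V(r\omega)\cdot\omega+|r-1|$ is non-increasing on $[0,1]$ and non-decreasing on $[1,2]$. Its oscillation is therefore at most $u_\omega(0)-2u_\omega(1)+u_\omega(2)$, and the mean of this quantity over $\omega$ is $\delta$. We have $W(r\omega)\cdot\omega=u_\omega(r)-|r-1|-r$. The $(k+1)$-th difference of $|r-1|+r$ on the points $1-t,1,\dots,1+kt$ has modulus $2t$, which proves \eqref{eq:kink}.
\end{proof}

A finite element function cannot fold in a direction $\omega$ without varying in the directions perpendicular to $\omega$, unless the mesh has faces along which to fold.

\begin{lemma}\label{lem:locking}
Let $\T_h$ be quasi-uniform, $\omega\in\Sph$ and $B:=\overline{B_{(k+2)h}(x)}\subset H$. Suppose that $|\nn_F\cdot\omega|\le1-\eta$ for every face meeting $B$, where $\eta>0$. Then, with $C$ depending on $\eta$,
\[
|\Delta_{h\omega}^{k+1}W(x)|\le Ch^{1-d}\int_B|DWP_\omega|\qquad\forall W\in\mathcal V_h^k.
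\]
\end{lemma}
\begin{proof}
Put $\theta:=h^{-d}\int_B|DWP_\omega|$ and consider the closed simplices which meet the segment from $x$ to $x+(k+1)h\omega$. They lie in $B$ and their number is bounded. They cover a neighbourhood of the segment, so any two of them are joined by a chain of such simplices with common faces.

For such a simplex $T$, let $W_T$ be the polynomial which agrees with $W$ on $T$ and let $p_T(s):=W_T(x+s\omega)$. As $T$ contains a ball of radius $ch$, equivalence of norms on polynomials gives $|DW_TP_\omega|\le C\theta$ on $B$. Hence
\[
|W_T(y)-p_T((y-x)\cdot\omega)|\le Ch\theta\qquad\forall y\in B.
\]
If $T$ and $T'$ share a face $F$, it follows that $|p_T-p_{T'}|\le Ch\theta$ on $\{(y-x)\cdot\omega:y\in F\}$. By the assumption on $\nn_F$, this is an interval of length at least $ch$. The same bound therefore holds, with a larger constant, on $[0,(k+1)h]$. On the segment, $W$ is thus within $Ch\theta$ of a single polynomial of degree at most $k$, whose $(k+1)$-th difference is zero.
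\end{proof}

Our assumption on the mesh is that, for some $\nu\in\Sph$ and $\eta\in(0,1)$ independent of $h$,
\begin{equation}\label{eq:transversal}
|\nn_F\cdot\nu|\le1-\eta\quad\text{for every face $F$ which meets }B_\eta(\nu).
\end{equation}
This holds whenever only finitely many normals occur, in particular for the uniform refinements of any fixed triangulation.

\begin{theorem}\label{thm:lower}
Let $\T_h$ be quasi-uniform and satisfy \eqref{eq:transversal}. For both problems in Example \ref{ex:ball} and all small $h$,
\[
ch^{\frac{2k}{2k+1}}\le\loss\le Ch^{\frac{2k}{2k+1}}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $V_h\in U_h$, $W:=V_h-\id$, $\delta:=\delta(V_h)$ and $O:=\Sph\cap B_{\eta/2}(\nu)$. Let $t=Nh$ be the least positive multiple of $h$ with $t\ge C_0\delta$, where $C_0$ is so large that the right side of \eqref{eq:kink} is at least $t|O|$. Since $t\le C_0\delta+h$, it is enough to show that $t\ge ch^{2k/(2k+1)}$. We may assume that $t$ is smaller than any fixed constant.

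Let $\tau$ be translation by $h\omega$. Then $\Delta_{t\omega}^{k+1}=(1+\tau+\dots+\tau^{N-1})^{k+1}\Delta^{k+1}_{h\omega}$, and the polynomial in $\tau$ has coefficients at most $N^k$. With $r_i:=1-t+ih$, Lemma \ref{lem:locking} yields, for $\omega\in O$,
\[
|\Delta^{k+1}_{t\omega}W((1-t)\omega)|\le CN^kh^{1-d}\sum_{i=0}^{(k+1)N}\int_{B_{(k+2)h}(r_i\omega)}\bigl(|DWP_y|+h\bigr)\dee y.
\]
Here we used that $|DW|\le2$ and that $|P_y-P_\omega|\le Ch$ on these balls. The balls lie in $A_{Ct}$. A given point belongs to them for boundedly many $i$, and for a set of $\omega$ of measure at most $Ch^{d-1}$. Integrating over $O$ and applying Lemma \ref{lem:fold} and the Cauchy--Schwarz inequality, we obtain
\[
t|O|\le CN^k\int_{A_{Ct}}\bigl(|DWP_y|+h\bigr)\dee y\le C(t/h)^k\,t^{3/2}.
\]
That is, $t^{2k+1}\ge ch^{2k}$.
\end{proof}

Even without \eqref{eq:transversal}, no quasi-uniform mesh chosen in advance of the shape gives first order.

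\begin{proposition}\label{prop:anymesh}
Let $k=1$, $\overline{B_3}\subset H$, and let $\T_h$ be quasi-uniform. For each small $h$ there is $a\in B_1$ such that the problems of Example \ref{ex:ball}, translated by $a$, satisfy $\loss\ge c\,e_d(h)$, where
\[
e_2(h):=h^{3/4},\qquad e_3(h):=h^{2/3}|\log h|^{-1/3},\qquad e_d(h):=h^{2/3}\quad(d\ge4).
\]
\end{proposition}
\begin{proof}
Let $h\le t\le\frac18$ and $\eta:=\kappa h/t$, with $\kappa\le\frac12$ to be fixed. Let $y_F$ be the barycentre of $F$, let $\mathcal F$ be the set of faces with $y_F-a\in A_{2t}$, and let $\gamma_F:=|P_{y_F-a}\nn_F|$. For a given face, the centres $a$ with $F\in\mathcal F$ and $\gamma_F\le s$ have measure at most $Cts^{d-1}$. There are at most $Ch^{-d}$ faces. By Markov's inequality, we may choose $a\in B_1$ such that
\[
\sum_{F\in\mathcal F,\ \gamma_F<\eta}h^d\le Ct\eta,\qquad
\sum_{F\in\mathcal F,\ \gamma_F\ge\eta}h^d\gamma_F^{-2}\le Ct\Lambda,\qquad \Lambda:=\int_\eta^1s^{d-4}\dee s.
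\]
Move the origin to $a$ and suppose that some $V_h=W+\id\in U_h$ has $\delta(V_h)\le c_0t$, with $c_0$ small. A second difference of step $t$ along a ray is at most $t$ times the sum of the jumps $|[DW]_F|$ which it crosses. So \eqref{eq:kink} with $O=\Sph$ gives $\sum_{\mathcal F}h^{d-1}|[DW]_F|\ge c$.

Each jump has the form $b\otimes\nn_F$ with $|b|\le2$, so $\gamma_F|[DW]_F|=|[DW]_FP_{y_F}|$. By \eqref{eq:tangential}, $\sum_{\mathcal F}h^d|[DW]_FP_{y_F}|^2\le Ct^2$. Splitting the faces at $\gamma_F=\eta$ and using the Cauchy--Schwarz inequality, we find
\[
c\le C\kappa+Ch^{-1}t^{3/2}\Lambda^{1/2}.
\]
Fixing $\kappa$ small gives $h^2\le Ct^3\Lambda$. This is false when $t$ is a small multiple of $e_d(h)$. For that $t$ we conclude that $\delta>c_0t$ on $U_h$.
\end{proof}

\section{Star-shaped domains in higher dimensions}\label{sec:star}
Let $d\ge3$. A star-shaped domain is described by a positive Lipschitz radial function $f$ on $\Sph$, and the objective is written $J(f)$. The sphere carries its intrinsic distance, and $\nabla$ denotes the covariant derivative. As in \cite{Her23}, we assume that $J'(f)$ is a measure and minimise it over the directions which preserve volume to first order,
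\[
G:=\Bigl\{g\in\LipO(\Sph):\int_{\Sph}f^{d-1}g=0\Bigr\}.
\]

We take a shape-regular simplicial surface with vertices on $\Sph$ and small mesh size $h$, which the radial projection maps bijectively to $\Sph$. The projected simplices are geodesically convex and form the mesh $\T_h$. The continuous piecewise affine functions, lifted by the projection, form the space $\mathcal S_h$; see \cite{DE13}. On each simplex, the projection and its inverse have uniformly bounded first and second derivatives. Hence, for $T\in\T_h$, $v_h\in\mathcal S_h$ and $w\in C^2(\Sph)$,
\begin{align}
|\nabla^2v_h|&\le C|\nabla v_h|\quad\text{in }T,\label{eq:S1}\\
\|\nabla(w-I_hw)\|_{L^\infty(T)}&\le Ch\bigl(\|\nabla^2w\|_{L^\infty(T)}+\|\nabla w\|_{L^\infty(T)}\bigr).\label{eq:S2}
\end{align}
The lost descent is now
\[
\loss^\star:=\min_{g_h\in G\cap\mathcal S_h}\langle J'(f),g_h\rangle-\min_{g\in G}\langle J'(f),g\rangle.
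\]

\subsection{A regularisation from Optimal Transport}
We look for a smoothing which is strongly curved only where its slope leaves room for the interpolation error. A soft $c$-transform has this property.

\begin{lemma}\label{lem:soft}
For $g\in\LipO(\Sph)$ and $0<\epsilon\le\frac12$, there is $w\in C^2(\Sph)$ such that
\[
|\nabla w|^2+\epsilon|\nabla^2w|\le1\qquad\text{and}\qquad|w-g|\le C\epsilon|\log\epsilon|.
\]
\end{lemma}
\begin{proof}
Define
\[
\psi(r):=\int_0^r\frac{\sin s}{\epsilon+\sin s}\dee s,\qquad c_y(x):=\psi(\dist(x,y)).
\]
At distance $r\in(0,\pi)$ from $y$, the eigenvalues of $\nabla^2c_y$ are
\[
\psi''(r)=\frac{\epsilon\cos r}{(\epsilon+\sin r)^2}\qquad\text{and}\qquad\psi'(r)\cot r=\frac{\cos r}{\epsilon+\sin r}.
\]
They have a common limit at $r=0$ and at $r=\pi$, where $\psi'$ vanishes. Thus $c_y\in C^2(\Sph)$, and we read off that $\epsilon|\nabla^2c_y|\le1-|\nabla c_y|$. Set
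\[
w(x):=-\epsilon\log\Bigl(\frac1{|\Sph|}\int_{\Sph}e^{-(g(y)+c_y(x))/\epsilon}\dee y\Bigr).
\]
For fixed $x$, let $\mathbb E$ be the expectation in $y$ with density proportional to this integrand. Differentiation gives
\[
\nabla w=\mathbb E\nabla c_y,\qquad\nabla^2w=\mathbb E\nabla^2c_y-\epsilon^{-1}\operatorname{Cov}(\nabla c_y).
\]
The norm of a covariance is at most its trace, so
\[
\epsilon|\nabla^2w|\le1-\mathbb E|\nabla c_y|+\mathbb E|\nabla c_y|^2-|\nabla w|^2\le1-|\nabla w|^2 .
\]

Next, $0\le r-\psi(r)\le\pi\epsilon\log(1+1/\epsilon)$ on $[0,\pi]$. Together with $g(y)\ge g(x)-\dist(x,y)$, this gives $w\ge g-C\epsilon|\log\epsilon|$. If $\dist(x,y)\le\epsilon$, then $g(y)+c_y(x)\le g(x)+2\epsilon$. Keeping only these $y$ in the integral gives $w\le g+2\epsilon+\epsilon\log(C\epsilon^{1-d})$.
\end{proof}

\begin{theorem}\label{thm:star}
For each $g\in G$ there is $g_h\in G\cap\mathcal S_h$ with $\|g-g_h\|_{L^\infty}\le Ch|\log h|$. In particular,
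\[
\loss^\star\le Ch|\log h|\,\|J'(f)\|_{\mathcal M}.
\]
\end{theorem}
\begin{proof}
Take $w$ from Lemma \ref{lem:soft} with $\epsilon=Mh$, where $M\ge1$. The function $q:=1-|\nabla w|^2\ge0$ satisfies $|\nabla q|\le2q/\epsilon$. By Gronwall's inequality, $\sup_Tq\le C\inf_Tq$ on each simplex, with $C$ independent of $M$. From \eqref{eq:S2},
\[
|\nabla I_hw|\le1-\frac q2+\frac{Cq}{M}+Ch\le1+Ch
\]
once $M$ is fixed large enough. As $|g|\le\pi$, the $1$-Lipschitz function $I_hw/(1+Ch)$ is within $Ch|\log h|$ of $g$. Subtracting its mean with weight $f^{d-1}$ at most doubles this error.
\end{proof}

\subsection{Necessity of the logarithm}
We show that the distance from a point loses an amount of order $h$ on each dyadic scale. For later use, we allow the space to be either $\Sph$ with $d\ge3$ or a triangulated polygon in $\R^2$, with $\mathcal S_h$ the linear elements. Its dimension is denoted by $m\ge2$.

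Fix a point $p$ and let $r:=\dist(\cdot,p)$. Let $O$ be a non-empty open set of unit tangent vectors at $p$ and let $r_0\in(0,1)$. We assume that the cone $\mathcal C:=\{\exp_p(s\omega):0<s<r_0,\ \omega\in O\}$ is covered by the mesh and that, for some $\eta>0$ independent of $h$,
\begin{equation}\label{eq:cone}
|\nn_F\cdot\nabla r|\ge\eta\quad\text{on }F\cap\mathcal C\text{ for every face }F.
\end{equation}
Consider, for example, the meshes of the sphere obtained by uniformly refining the facets of an inscribed simplicial polytope and projecting. Within a facet, the faces have finitely many normals. From any of its points, some ray into the facet is therefore transversal to all of them. The projection is a diffeomorphism on the facet, so \eqref{eq:cone} holds at every $p$ for a suitable cone.

\begin{lemma}\label{lem:cone}
Let $\T_h$ be quasi-uniform and satisfy \eqref{eq:cone}. Let $v_h\in\mathcal S_h$ with $|\nabla v_h|\le1$, and put $q:=1-\nabla v_h\cdot\nabla r\ge0$. For small $h$,
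\[
\int_O\int_0^{r_0}q(\exp_p(s\omega))\dee s\dee\omega\ge ch|\log h|.
\]
\end{lemma}
\begin{proof}
Fix $\omega_0\in O$ and let $Lh\le s\le1/L$, with $L$ large. Let $B$ be the ball with centre $\exp_p(s\omega_0)$ and radius $\kappa s$. Here $\kappa\le\frac18$ is fixed so that the doubled ball $2B$ lies in $\mathcal C$. The simplices meeting $B$ lie in $2B$. Let $\bar q$ be the mean of $q$ over $2B$.

We have $|\nabla v_h-\nabla r|^2\le2q$. Moreover, $\nabla^2r\,\nabla r=0$ and $|\nabla^2r|\le C/s$ on $2B$. With \eqref{eq:S1}, this shows that $|\nabla q|\le C+C\sqrt q/s$ inside each simplex $T$ meeting $B$. By Young's inequality,
\[
\sup_Tq\le2\inf_Tq+Ch+Ch^2/s^2 .
\]
On a face $F=T\cap T'$ the jump of $\nabla v_h$ is parallel to $\nn_F$. So \eqref{eq:cone} gives
\[
\eta|[\nabla v_h]_F|\le|[q]_F|\le\sup_Tq+\sup_{T'}q.
\]
Summing over the faces and using \eqref{eq:S1} again, we see that the distributional Laplacian of $v_h$ has mass at most $Cs^m(\bar q/h+1+h/s^2)$ in $B$.

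Choose $\chi\in C_c^\infty(B;[0,1])$ with $\int\chi\ge cs^m$ and $|\nabla\chi|\le C/s$. Since $m\ge2$, we have $\Delta r\ge c/s$ on $B$. Therefore
\begin{align*}
cs^{m-1}\le\int\chi\Delta r&=\langle\Delta v_h,\chi\rangle+\int\nabla\chi\cdot(\nabla v_h-\nabla r)\\
&\le Cs^{m-1}\Bigl(\frac{s\bar q}h+s+\frac hs+\sqrt{\bar q}\Bigr).
\end{align*}
For $L$ large the two middle terms are absorbed, and it follows that $\bar q\ge ch/s$. In polar coordinates, $2B$ thus contributes at least $cs\bar q\ge ch$ to the integral in the statement. For dyadic $s$ these balls are disjoint, and there are at least $c|\log h|$ of them.
\end{proof}

\begin{theorem}\label{thm:starlower}
Let $d\ge3$ and let $\T_h$ be quasi-uniform and satisfy \eqref{eq:cone}. For $J(f):=f(p)$, at any radial function $f$ and for small $h$, it holds that $\loss^\star\ge ch|\log h|$.
\end{theorem}
\begin{proof}
Let $\mu$ be the probability measure with density proportional to $f^{d-1}$. For $g\in G$ we have $\langle J'(f),g\rangle=-\int(g-g(p))\dee\mu$, which is least when $g-g(p)=r$. For a discrete minimiser $g_h$, it follows that
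\[
\loss^\star=\int\bigl(r-g_h+g_h(p)\bigr)\dee\mu .
\]
The integrand is non-negative and, at a.e. point $\exp_p(R\omega)$, equals $\int_0^Rq(\exp_p(s\omega))\dee s$. We restrict to $R>r_0$ and $\omega\in O$ and apply Lemma \ref{lem:cone}.
\end{proof}

\section{Polygons on fitted meshes}\label{sec:polygon}
We return to vector fields, with $d=2$ and $k=1$. Let $\T_0$ be a triangulation of $H$, let $\Gamma$ be the union of its edges, and let $\T_h$ be its uniform refinements. We suppose that $\Sigma\subset\Gamma$, for instance $\Sigma=\partial H$. A shape derivative is supported on $\partial\Omega$. Hence, if $\Omega$ is a polygon resolved by $\T_0$, a direction need only be approximated on $\Gamma$.

Our construction smooths at scale $h$ on $\Gamma$ and at larger scales away from it. Near an edge, smoothing and interpolation then stretch only in the normal direction. We compensate for this by first compressing the plane towards $\Gamma$.

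Set $\sigma:=Mh\le\frac12$, where $M\ge1$ will be fixed later. Until then, constants depend only on $\T_0$. Let $\ell_E$ be the distance to an edge $E$ of $\T_0$, let $\ell:=\min_E\ell_E$, and let $r$ be the distance to the vertices of $\T_0$. Each of $\sigma+\ell_E$, $\sigma+\ell$ and $\sigma+r$ varies by at most a factor two on a triangle $T\in\T_h$.

We say that $T$ \emph{follows} $E$ if $\sigma+\ell_E(x)\le c_0(\sigma+r(x))$ for some $x\in T$. The constant $c_0\le\frac14$ is fixed so small that this implies:
\begin{itemize}
\item $T$ has a side parallel to $E$;
\item the orthogonal projection of $T$ onto the line through $E$ lies in $E$;
\item $\ell_E<\ell_{E'}$ on $T$ for every other edge $E'$.
\end{itemize}
To see that this is possible, let $x'\in E$ be nearest to $x$. The defining inequality gives $\sigma\le r(x)$, and then $T\subset\overline{B_{4c_0r(x')}(x')}$. All other edges are at distance at least $c\,r(x')$ from $x'$. For small $c_0$ this gives the last two properties. It also shows that $T$ lies in a triangle of $\T_0$ with side $E$, which gives the first.

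With $\ell$ and $r$ evaluated at the barycentre of $T$, define
\[
Q_T(\xi):=\frac{|\xi|^2}{\sigma+r}+
\begin{cases}\dfrac{(\xi\cdot\nn_E)^2}{\sigma+\ell}&\text{if $T$ follows $E$},\\[2mm]
0&\text{if $T$ follows no edge}.\end{cases}
\]

\subsection{Compression and smoothing}
\begin{lemma}\label{lem:compress}
If $M$ is large, there is $\Psi\in\mathcal V_h^1$ with $|\Psi-\id|\le C\sigma|\log\sigma|$ such that, on each $T\in\T_h$,
\[
|D\Psi\,\xi|^2\le|\xi|^2-c\sigma Q_T(\xi)\qquad\forall\xi\in\R^2.
\]
\end{lemma}
\begin{proof}
For a vertex $z$ of $\T_0$, and for an edge $E$ in coordinates where $E=[0,L]\times\{0\}$, let
\[
N_z:=(\sigma^2+|x-z|^2)^{1/2},\qquad N_E:=\bigl((\sigma^2+x_2^2)^2+\dist(x_1,[0,L])^4\bigr)^{1/4}.
\]
Let $\alpha$ range over all vertices and edges. Each $N_\alpha\ge\sigma$ is convex and $C^3$, is comparable to $\sigma+\dist(\cdot,\alpha)$, and has $|D^iN_\alpha|\le CN_\alpha^{1-i}$ for $i\le3$. Put $\Phi_\alpha:=N_\alpha\log(N_\alpha/\sigma)$. Then
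\[
D^2\Phi_\alpha=N_\alpha^{-1}\nabla N_\alpha\otimes\nabla N_\alpha+\bigl(1+\log(N_\alpha/\sigma)\bigr)D^2N_\alpha\ge0 .
\]
Since $1\le1+\log(N_\alpha/\sigma)\le N_\alpha/\sigma$, we have on $H$
\[
|\nabla\Phi_\alpha|\le C|\log\sigma|,\qquad|D^2\Phi_\alpha|\le\frac C\sigma,\qquad|D^3\Phi_\alpha|\le\frac{C}{\sigma N_\alpha}.
\]
From $D^2N_z=(I-\nabla N_z\otimes\nabla N_z)/N_z$ we obtain $D^2\Phi_z\ge I/N_z$. Where $0\le x_1\le L$, the function $\Phi_E$ depends only on $x_2$, and in the same way $D^2\Phi_E\ge\nn_E\otimes\nn_E/N_E$.

Suppose that $T$ follows $E$. Two of its vertices then have the same coordinate $x_2$. By the mean value theorem, $DI_h\nabla\Phi_E$ equals the value of $D^2\Phi_E$ at some point of $T$. For every $\alpha$ which is not an edge followed by $T$, we have $N_\alpha\ge c(\sigma+r)$ on $T$. In that case $DI_h\nabla\Phi_\alpha$ differs from $D^2\Phi_\alpha$ on $T$ by at most $Ch/(\sigma(\sigma+r))$. With $\Phi:=\sum_\alpha\Phi_\alpha$, we may therefore write $DI_h\nabla\Phi=S+R$ on each $T$, where $S$ is symmetric and
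\[
cQ_T(\xi)\le S\xi\cdot\xi\le\frac{C|\xi|^2}\sigma,\qquad|R|\le\frac{C}{M(\sigma+r)} .
\]
Fix a constant $\lambda>0$ with $\lambda\sigma S\le I$ and set $\Psi:=\id-\lambda\sigma I_h\nabla\Phi$. Then
\[
|D\Psi\,\xi|^2\le|\xi|^2-\lambda\sigma S\xi\cdot\xi+C\sigma|R||\xi|^2\le|\xi|^2-\Bigl(c\lambda-\frac CM\Bigr)\sigma Q_T(\xi).\qedhere
\]
\end{proof}

Let $\gamma$ be the standard Gaussian density on $\R^2$. For $V\in\LipO(\R^2;\R^2)$, define
\[
\bar V(a,t):=\int V(a+ty)\gamma(y)\dee y,\qquad a\in\R^2,\ t>0.
\]

\begin{lemma}\label{lem:gauss}
Let $Y=(a,t)$ and $|Y'-Y|\le t/10$. For $X=(\dot a,\dot t)\in\R^2\times\R$ and $X'\in\R^3$,
\[
\bigl|D\bar V(Y)X+(D\bar V(Y')-D\bar V(Y))X'\bigr|^2\le|\dot a|^2+C\dot t^2+C\frac{|Y'-Y|^2}{t^2}|X'|^2 .
\]
\end{lemma}
\begin{proof}
We have $D\bar V(Y)X=\int DV(u)\,m_Y[X](u)\dee u$, where
\[
m_Y[X](u):=t^{-2}\gamma\Bigl(\frac{u-a}t\Bigr)\Bigl(\dot a+\dot t\,\frac{u-a}t\Bigr).
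\]
The integral of $m_Y[X]$ is $\dot a$, whatever the value of $Y$. By translation and scaling we may take $Y=(0,1)$. The vector to be estimated is then $\int DV(\gamma\dot a+\zeta)$, where
\[
\zeta(u):=\dot t\,u\gamma(u)+m_{Y'}[X'](u)-m_Y[X'](u),\qquad\int\zeta=0.
\]
By the mean value theorem, $|m_{Y'}[X']-m_Y[X']|\le C|Y'-Y||X'|e^{-|u|^2/3}$. The Cauchy--Schwarz inequality now gives
\[
\Bigl(\int|\gamma\dot a+\zeta|\Bigr)^2\le\int\frac{|\gamma\dot a+\zeta|^2}\gamma=|\dot a|^2+\int\frac{|\zeta|^2}\gamma\le|\dot a|^2+C\dot t^2+C|Y'-Y|^2|X'|^2.\qedhere
\]
\end{proof}

\subsection{The lost descent on a fitted mesh}
\begin{theorem}\label{thm:fitted}
For each $V\in U$ there is $V_h\in U_h$ with $\|V-V_h\|_{L^\infty(\Gamma)}\le Ch|\log h|$. In particular, if $j$ is supported on $\Gamma$, then
\[
\loss\le Ch|\log h|\,\|j\|_{\mathcal M}.
\]
\end{theorem}
\begin{proof}
We may assume that $h$ is small. Let $\Psi$ be as in Lemma \ref{lem:compress} and define
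\[
\tau:=I_h\sqrt{h(\sigma+\ell)},\qquad Y:=(\Psi,\tau),\qquad W_h:=I_h(\overline{V^s}\circ Y),
\]
where $s:=h+\|\Psi-\id\|_{L^\infty}+\sqrt Mh|\log h|$. On a triangle $T$, the map $Y$ is affine and
\[
\tau\ge\sqrt Mh,\qquad|\nabla\tau|^2+\frac{h^2}{\tau^2}\le\frac{Ch}{\sigma+\ell},\qquad|DY|\le C .
\]
Write the vertices of $T$ as $z$, $z+w_1$, $z+w_2$, with $w_1$ parallel to $E$ if $T$ follows $E$. For $\xi=b_1w_1+b_2w_2$, put $\xi':=b_2w_2$ and $Y_i(\theta):=Y(z+\theta w_i)$. Integration along the two sides gives
\[
DW_h\xi=\int_0^1D\overline{V^s}(Y_1)DY\xi+\bigl(D\overline{V^s}(Y_2)-D\overline{V^s}(Y_1)\bigr)DY\xi'\dee\theta .
\]
For large $M$ we have $|Y_2-Y_1|\le Ch\le\tau/10$, so Lemma \ref{lem:gauss} yields
\[
|DW_h\xi|^2\le|D\Psi\,\xi|^2+C(\nabla\tau\cdot\xi)^2+\frac{Ch}{\sigma+\ell}|\xi'|^2 .
\]
If $T$ follows $E$, then $\nabla\tau$ is parallel to $\nn_E$ and $|\xi'|\le C|\xi\cdot\nn_E|$. If $T$ follows no edge, then $\sigma+\ell\ge c_0(\sigma+r)$ and $|\xi'|\le C|\xi|$. In either case the last two terms are at most $ChQ_T(\xi)$. By Lemma \ref{lem:compress},
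\[
|DW_h\xi|^2\le|\xi|^2-(cM-C)hQ_T(\xi).
\]
We now fix $M$ so large that $|DW_h|\le1$.

At a node on $\Gamma$ we have $\tau=\sqrt Mh$, so $|W_h-V|\le s+|\Psi-\id|+C\tau\le Ch|\log h|$ there. Both fields are $1$-Lipschitz, so a bound of this form holds on all of $\Gamma$.

It remains to impose the clamping. If a node $z\in\Gamma$ is within distance $h$ of $\Sigma$, then \eqref{eq:trunc} and the choice of $s$ give
\[
|W_h(z)|\le\sqrt Mh\int(|y|-|\log h|)_+\gamma(y)\dee y\le\sqrt Mh^2\int e^{|y|}\gamma(y)\dee y\le Ch^2 .
\]
Replace these nodal values by zero. The resulting field vanishes on $\Sigma$, and its derivative differs from $DW_h$ by at most $Ch$. Dividing it by $1+Ch$ gives $V_h$.
\end{proof}

This rate is sharp for every $\T_0$, even for the integral of a polynomial.

\begin{proposition}
Let $\Omega$ be the interior of a triangle of $\T_0$, let $p$ be one of its vertices and let $\Sigma=\{p\}$. Let $Z$ be the product of the two barycentric coordinates which vanish at $p$, and let $\J(\Omega'):=-\int_{\Omega'}Z$. Then $\loss\ge ch|\log h|$ for small $h$.
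\end{proposition}
\begin{proof}
Let $E$ be the side opposite $p$, with outward normal $\nn$. As $Z$ vanishes on the other two sides, $\J'(\Omega)[V]=-\int_EZ\,V\cdot\nn$. This is least for $V(x)=|x-p|\nn$. If $V_h$ is a discrete minimiser and $v_h:=V_h\cdot\nn$, then
\[
\loss=\int_EZ(x)\bigl(|x-p|-v_h(x)\bigr)\dee\mathcal H^1(x).
\]
The bracket is the integral of $q$, as in Lemma \ref{lem:cone}, along the segment from $p$ to $x$. On the middle third of $E$ we have $Z\ge c$. The rays from $p$ to these points are uniformly transversal to the three sides of $\Omega$, and hence to all edges of $\T_h$ in $\Omega$. Thus \eqref{eq:cone} holds, and Lemma \ref{lem:cone} completes the proof.
\end{proof}

\section{Remarks on the results}\label{sec:remarks}
As in \cite[Proposition 4.3]{Her23}, the shape derivative is taken to be exact. The error from discretising a state equation is a separate contribution.

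The upper bounds of Theorems \ref{thm:upper} and \ref{thm:star} hold on all shape-regular meshes, while the matching lower bounds assume transversality. On arbitrary quasi-uniform meshes, Proposition \ref{prop:anymesh} shows that the worst-case exponent for linear vector fields is still $2/3$ when $d\ge3$. For $d=2$ it only places this exponent between $2/3$ and $3/4$. We also do not know whether Theorem \ref{thm:fitted} extends to meshes fitted to a curved boundary.

\begin{thebibliography}{DHH23b}
\bibitem[BS92]{BS92} I. Babu\v{s}ka and M. Suri. On locking and robustness in the finite element method. \emph{SIAM J. Numer. Anal.} 29 (1992).
\bibitem[Bar21]{Bar21} S. Bartels. Nonconforming discretizations of convex minimization problems and precise relations to mixed methods. \emph{Comput. Math. Appl.} 93 (2021). arXiv:2002.02359.
\bibitem[CC23]{CC23} C. Caillaud and A. Chambolle. Error estimates for finite differences approximations of the total variation. \emph{IMA J. Numer. Anal.} 43 (2023).
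\bibitem[CP23]{CP23} S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361 (2023).
\bibitem[CL01]{CL01} P. Chon\'e and H. Le Meur. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. \emph{Numer. Funct. Anal. Optim.} 22 (2001).
\bibitem[DHH22]{DHH22} K. Deckelnick, P. J. Herbert and M. Hinze. A novel $W^{1,\infty}$ approach to shape optimisation with Lipschitz domains. \emph{ESAIM Control Optim. Calc. Var.} 28 (2022).
\bibitem[DHH23a]{DHH23a} K. Deckelnick, P. J. Herbert and M. Hinze. PDE constrained shape optimisation with first-order and Newton-type methods in the $W^{1,\infty}$ topology. arXiv:2301.08690 (2023).
\bibitem[DHH23b]{DHH23b} K. Deckelnick, P. J. Herbert and M. Hinze. Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions. arXiv:2310.15078 (2023).
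\bibitem[DE13]{DE13} G. Dziuk and C. M. Elliott. Finite element methods for surface PDEs. \emph{Acta Numer.} 22 (2013).
\bibitem[Her23]{Her23} P. J. Herbert. Shape Optimisation with $W^{1,\infty}$: A connection between the steepest descent and Optimal Transport. arXiv:2301.07994 (2023).
\bibitem[HHK26]{HHK26} P. J. Herbert, M. Hinze and C. Kahle. Combining diffuse and sharp interface methods in shape optimisation. arXiv:2606.05963 (2026).
\bibitem[PC19]{PC19} G. Peyr\'e and M. Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.} 11 (2019).
\end{thebibliography}

\end{document}
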